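# Beating the Optimal Privacy Contract Menu in Large Federated Learning Markets with Approximately Known Group Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A federated learning server that pays $M$ workers for their privacy loss must minimize the injected noise under a budget. The Pain-FL contracts of Sun et al. solve this problem with one menu, computed from the exact size of each privacy group. We show that lower noise is possible with less information if each worker's menu may depend on the other workers' reports. Fix finitely many privacy costs and generic positive group proportions, and suppose that the group sizes are known up to an error of scale $t$, where $t\to\infty$ and $t=o(M)$. Among all dominant-strategy mechanisms, the optimal worst-case noise relative to the best exact-count menu is $1+\kappa/M-\Lambda/t^2+o(1/M+1/t^2)$. Here $\kappa>0$ is explicit and $\Lambda>0$ is the bottom of a Dirichlet spectrum. Thus the exact-count menu can be beaten up to the sharp error threshold $\sqrt{\Lambda M/\kappa}$. Even one count suffices. If the share of the least privacy-sensitive group is bounded away from 0 and 1, it is enough to know its size within a small multiple of $M^{1/4}$, and this order is tight for three or more groups. The mechanisms that attain these bounds are deterministic and respect the budget on every report profile.**

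***Index Terms*—Federated learning, differential privacy, contracts, budget feasibility, minimax design.**

## I. Introduction

Federated learning (FL) trains a model on data that stay on the workers' devices. The uploaded gradients can still reveal those data, so workers perturb them with noise and expect payment for the leakage that remains. Since each worker values privacy in her own way, the server must screen the workers.

Sun et al. [1] formulated this as a contract design problem, called Pain-FL. Their main result [1, Theorem 4] is a closed-form menu for minimizing the total noise subject to budget feasibility (BF), individual rationality (IR), and incentive compatibility (IC).

However, that result has two limitations. First, it needs the exact number of workers in each privacy group, and the menu may overspend when these numbers are wrong. Second, it optimizes only over mechanisms that post the same menu to everyone. It leaves open what the best mechanism achieves when the counts are approximate.

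This paper addresses both points. We keep the workers, the objective, and the three economic requirements of [1], and we let the server collect reports before it issues contracts. On each population, we compare against the best menu designed with exact knowledge of that population. The contributions are as follows, for any fixed finite set of costs.

- *Sharp Optimal Design:* For generic positive proportions and count errors of scale $1\ll t\ll M$, we determine the optimal ratio to second order, with both constants (Theorem 1). The lower bound covers randomized and non-anonymous mechanisms.
- *Lower Noise from Less Information:* In that setting, the exact-count menu can be beaten simultaneously on all populations consistent with the server's estimate, up to an error threshold of $(1+o(1))\sqrt{\Lambda M/\kappa}$ (Corollary 1).
- *Design from One Count:* If the lowest-cost group has a share bounded away from 0 and 1, an explicit mechanism beats the exact-count menu in large markets using only that group's size, known within a small multiple of $M^{1/4}$ (Theorem 2). The other group sizes are arbitrary. The exponent is optimal for three or more groups (Theorem 3).

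The relative gains are of order $1/t^2$, so they are small when $t$ is large. The lower bound shows that this is unavoidable.

Section II reviews earlier work, and Sections III and IV set up the model. Section V analyzes the tradeoff between rent and noise. Section VI proves the main results, Section VII evaluates them for two groups, and Section VIII concludes.

## II. Related Work

Privacy contracts were designed for crowdsensing in [2] and for FL in [1], both with a known type distribution. Fallah et al. [3] and Xu et al. [4] also optimize the estimator or the client selection, again under a known prior. We keep the aggregation rule of [1].

A second line of work removes the prior. Chen and Zheng [5] treat a data acquisition problem with the same reciprocal objective. They obtain the optimal known-distribution menu by ironing [6], and they approach it within a constant factor by an online mechanism with an expected budget. For additive values and small sellers, Rubinstein and Zhao [7] obtain a $1-o(1)$ fraction of the value of the best uniform mechanism under a hard budget. These guarantees approach the benchmark but do not surpass it. We borrow the standard device of computing a worker's offer from other reports [8], and the idea of padding those reports with fictitious workers [5].

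A third line shows that information about the population can remove rents. This is known for correlated types [9] and for an exactly known histogram [10], [11]. In the opposite direction, robust implementation in large economies requires asymptotic envy-freeness [12]. We claim neither phenomenon as new. Our results quantify the range between them under a hard budget.

Dirichlet eigenvalues arise in second-order minimax estimation, following Levit [13] and Bickel [14]; see [15] for a recent example. That theory inspired our test weights. Lemma 7 adapts Huber's variational description of Fisher information [16].

## III. Preliminaries

### A. Privacy Cost and Noise

There are $M$ workers in $K\ge2$ privacy groups, with known unit costs $0<c_1<\dots<c_K$. A worker's group is private. Put $c_0=0$ and $\Delta c_k=c_k-c_{k-1}$.

A contract $(\rho,r)$ pays $r$ for a gradient released under $\rho$-zero-concentrated differential privacy. It gives a worker of group $k$ utility $r-c_k\rho$. The privacy-dependent terms of the convergence bounds in [1, Theorems 2 and 3] are proportional to $\sum_i1/\rho_i$ when batch sizes are equal. As in [1], we minimize this sum, called the *noise*, under a budget $B>0$.

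The *histogram* $m=(m_1,\dots,m_K)$ lists the group sizes. We write $e_k$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $a_I=\sum_{k\in I}a_k$. We set $1/0=\infty$ and omit terms of weight zero.

### B. The Optimal Single Menu

Let $\mathcal C=\{\rho:\rho_1\ge\dots\ge\rho_K\ge0\}$, and define

$$r_k(\rho)=c_k\rho_k+\sum_{j>k}\Delta c_j\rho_j,\qquad Q_k(b)=c_kb_k+\Delta c_k\sum_{j<k}b_j. \tag{1}$$

Adding pairs of IC constraints shows that an IC menu has $\rho\in\mathcal C$. Chaining adjacent IC constraints with IR for group $K$ gives $r_k\ge r_k(\rho)$. Conversely, the payments (1) make every $\rho\in\mathcal C$ IC and IR. We therefore identify a menu with its vector $\rho$. Note that $\sum_kb_kr_k(\rho)=\sum_kQ_k(b)\rho_k$.

For positive vectors $a,b$, take the lower convex hull of the points $(\sum_{j\le k}a_j,\sum_{j\le k}Q_j(b))$, $0\le k\le K$. Let $h_k\ge0$ be the height of point $k$ above the hull. The slope of the hull on the $k$-th interval is

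$$\phi_k=\max_{i\le k}\min_{l\ge k}\frac{Q_{[i,l]}(b)}{a_{[i,l]}}. \tag{2}$$

A *block* is a maximal interval $I$ of indices with equal slope. That slope is $Q_I(b)/a_I$. Put

$$x_k(a,b)=\phi_k^{-1/2},\qquad S(a,b)=\sum_I\sqrt{a_IQ_I(b)}.$$

The next lemma is the usual ironing argument [5], [6].

*Lemma 1:* For every $\rho\in\mathcal C$, we have $\sum_ka_k/\rho_k+\sum_kb_kr_k(\rho)\ge2S(a,b)$. At $\rho=x(a,b)$, both sums equal $S(a,b)$.

*Proof:* Summation by parts gives

$$\sum_kQ_k(b)\rho_k=\sum_ka_k\phi_k\rho_k+\sum_{k<K}h_k(\rho_k-\rho_{k+1}).$$

The last sum is nonnegative and vanishes at $x(a,b)$. Now use $\phi_k\rho_k+1/\rho_k\ge2\sqrt{\phi_k}$. ∎

Write $x(b)=x(b,b)$ and $S(b)=S(b,b)$. We extend $S$ to nonnegative $b$ by

$$S(b)=\tfrac12\inf_{\rho\in\mathcal C,\ \rho>0}\sum_kb_k\big(r_k(\rho)+1/\rho_k\big). \tag{3}$$

Rescaling $\rho$ shows that the optimal noise of a single menu for a known histogram $m$ is

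$$V^*(m)=S(m)^2/B. \tag{4}$$

This is our benchmark. If $Q_k(m)/m_k$ is nondecreasing, the optimal menu $Bx(m)/S(m)$ is exactly that of [1, Theorem 4]. Otherwise the formula in [1] is not monotone and violates IC, and (4) is the corrected value.

*Lemma 2:* The function $S$ is coordinatewise nondecreasing and homogeneous of degree one, and $\sqrt{c_1}\|b\|_1\le S(b)\le\sqrt{c_K}\|b\|_1$. Moreover,

$$S(m+2\cdot\mathbf 1)\le(1+C\omega(m))S(m),\qquad \omega(m)=\min\{M^{-1/2},\,1/\min_km_k\},$$

where $C$ depends only on the costs.

*Proof:* The first sentence follows from (3), using $r_k(\rho)\ge c_1\rho_k$ and the menu $c_K^{-1/2}\mathbf 1$. Monotonicity and homogeneity give the bound with $1/\min_km_k$.

For the other bound, take any $\rho$ in (3) and cap its entries at $c_1^{-1/2}$. No term increases. Then add $M^{-1/2}$ to every entry. Each quantity $r_k(\rho)+1/\rho_k$ rises by at most $c_KM^{-1/2}$ and is now $O(\sqrt M)$. Hence $S(m+2\cdot\mathbf 1)\le S(m)+O(\sqrt M)$. ∎

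## IV. System Framework

The server knows only that the histogram lies in a set $\Omega$. A *mechanism* maps the reported groups to possibly random contracts. It is *admissible for $\Omega$* if two conditions hold:

- Truthful reporting maximizes each worker's expected utility and makes it nonnegative, whatever the others report.
- The expected total payment is at most $B$ whenever the reported histogram lies in $\Omega$.

*Definition 1 (Optimal Ratio):* The number $\alpha(\Omega)$ is the infimum, over admissible mechanisms, of the largest ratio of expected noise to $V^*(m)$ over profiles with histogram $m\in\Omega$.

Every admissible single menu has ratio at least 1. A ratio below 1 means that one mechanism beats the exact-count menu of every population in $\Omega$.

We call a mechanism *fully feasible* if it is deterministic and satisfies IC, IR, and BF on all report profiles. Our mechanisms run as follows.

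1) Each worker reports her group.
2) For each worker, the server forms the histogram $n$ of the other $M-1$ reports and computes a menu $\rho(n)\in\mathcal C$.
3) A worker who reported $k$ receives the contract $(\rho_k(n),r_k(\rho(n)))$.
4) Gradients are perturbed and aggregated as in [1].

Such a *menu system* is IC and IR, because no worker can influence her own menu. Its total payment and noise are

$$P(m)=\sum_km_kr_k(\rho(m-e_k)),\qquad V(m)=\sum_k\frac{m_k}{\rho_k(m-e_k)}. \tag{5}$$

*Lemma 3:* In Definition 1 it suffices to consider menu systems.

*Proof:* Apply a given mechanism after a uniformly random relabeling of the workers, and replace every contract by its expectation. IC, IR, and BF are linear and are preserved. By Jensen's inequality, the worst-case ratio does not increase. A worker's contract now depends only on her report and on $n$. For fixed $n$, her $K$ possible contracts form an IC and IR menu, whose payments can be lowered to (1). ∎

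Scaling all contracts shows that the ratios do not depend on $B$.

## V. Theoretical Analysis: Information Rent Versus Noise

A worker's rent is determined by the contracts she would get after overstating her cost. Overstating also moves the reported histogram. The server can therefore save rent by making high-cost contracts less attractive in that direction, at the price of distorting the noise levels. This section quantifies both effects.

### A. The Two Constants

*Definition 2 (Generic Proportions):* A positive probability vector $p$ is *generic* if, for $a=b=p$, we have $h_k>0$ whenever $k\ge1$ is not the last index of its block.

Almost every $p$ is generic. Indeed, put $N_k=\sum_{j\le k}p_j$. Failure requires three of the points $(N_k,c_kN_k)$, with indices $i<j<l$, to be collinear. This is a homogeneous quadratic equation in which $N_jN_l$ has the nonzero coefficient $c_j-c_l$.

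Fix a generic $p$. The blocks are then the same for all $(a,b)$ near $(p,p)$, and they are unchanged if $a$ or $b$ is rescaled. For $q$ near $p$ and each block $I$, define

$$w_I(q)=\frac{\sqrt{q_IQ_I(q)}}{S(q)},\qquad f_{Ik}(q)=\frac{q_kQ_I(e_k)}{Q_I(q)},\qquad g_{Ik}(q)=\frac{q_k\,1[k\in I]}{q_I}.$$

Each of $w$, $f_I$, and $g_I$ is a probability vector. An omitted argument means $q=p$. Put

$$\bar f=\sum_Iw_If_I,\qquad \bar g=\sum_Iw_Ig_I,\qquad d_I=f_I-g_I-(\bar f-\bar g).$$

The vectors $d_I$ lie in $H=\{y\in\mathbb R^K:\sum_ky_k=0\}$, and $\sum_Iw_Id_I=0$.

Fix a compact convex set $D\subset H$ with $0$ in its interior relative to $H$. It describes the shape of the count error. With $\partial_v$ denoting the derivative along $v$, define

$$\kappa=\sum_k\frac1{p_k}\Big[\frac12\sum_Iw_Id_{Ik}^2+\bar f_k(\bar f_k-\bar g_k)\Big], \tag{6}$$

$$\Lambda=\inf_{0\ne\psi\in C_c^\infty(\operatorname{int}D)}\mathcal R(\psi),\qquad \mathcal R(\psi)=\frac{\int_H\sum_Iw_I(\partial_{d_I}\psi)^2}{\int_H\psi^2}. \tag{7}$$

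Finally, let $\rho^*(q)=x(q)/S(q)$.

*Lemma 4:* Both $\kappa$ and $\Lambda$ are positive.

*Proof:* For $a=b$, formula (2) gives $\phi_1=c_1$ and $\phi_2\ge c_2$. Thus $\{1\}$ is a block, and $f_I=g_I$ for that block. Every other block has $f_{I1}>0=g_{I1}$. Hence some $d_I$ is nonzero, and the one-dimensional Poincaré inequality along it gives $\Lambda>0$.

The sequence $\bar f_k/p_k=r_k(\rho^*(p))$ is nonincreasing, and $\bar g_k/p_k=\sqrt{\phi_k}/S(p)$ is nondecreasing. Both have mean 1 under $p$. The Cauchy–Schwarz and Chebyshev sum inequalities give $\sum_k\bar f_k^2/p_k\ge1\ge\sum_k\bar f_k\bar g_k/p_k$. Hence $\kappa>0$. ∎

### B. Payment and Noise Expansions

In the rest of this section $B=M$, the server's estimate $\hat m$ is a histogram, and

$$M\to\infty,\qquad \hat m/M\to p,\qquad t\to\infty,\qquad t/M\to0. \tag{8}$$

Put $\delta=1/M+1/t^2$. All error terms are uniform over histograms within $O(t)$ of $\hat m$.

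A histogram $m$ of $M$ workers has *position* $(m-\hat m)/t\in H$. A histogram $n$ of $M-1$ workers has position $(n+p-\hat m)/t\in H$. Adding a worker of group $k$ to $n$ shifts the position by $(e_k-p)/t$. For a menu that is constant on blocks, $\rho_I$ denotes its common value on $I$.

*Lemma 5:* Suppose that $\rho_I(n)=\rho_I^*(n/M)e^{\xi_I(n)}$. Then, with $q=m/M$,

$$\frac{P(m)}B=\sum_{I,k}w_I(q)f_{Ik}(q)e^{L_{Ik}},\qquad \frac{V(m)}{V^*(m)}=\sum_{I,k}w_I(q)g_{Ik}(q)e^{-L_{Ik}}, \tag{9}$$

where

$$L_{Ik}=\xi_I(m-e_k)+\frac{z_{Ik}}M+o(1/M),\qquad z_{Ik}=\frac{f_{Ik}-g_{Ik}+\bar f_k+\bar g_k}{2p_k}.$$

The constants $\kappa_P=\sum_{I,k}w_If_{Ik}z_{Ik}$ and $\kappa_V=-\sum_{I,k}w_Ig_{Ik}z_{Ik}$ add up to $\kappa$.

*Proof:* Set $L_{Ik}=\ln(\rho_I(m-e_k)/\rho_I^*(q))$. For a block-constant menu, $r_k(\rho)=\sum_IQ_I(e_k)\rho_I$. We also have $V^*(m)=MS(q)^2$ and

$$Q_I(q)\rho_I^*(q)=\frac{q_I}{S(q)^2\rho_I^*(q)}=w_I(q). \tag{10}$$

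Substitution in (5) gives (9).

Differentiating $-\ln\rho_I^*(q)=\frac12\ln(Q_I(q)/q_I)+\ln S(q)$ with respect to $q_k$ at $p$ gives $z_{Ik}$. This proves the expansion of $L_{Ik}$. The last claim follows from $\sum_Iw_I(f_{Ik}-g_{Ik})^2=\sum_Iw_Id_{Ik}^2+(\bar f_k-\bar g_k)^2$. ∎

### C. How Much Rent Can Be Saved

The next bound applies to all menu systems. It assumes no smoothness, block structure, or budget feasibility.

*Lemma 6:* Fix a nonzero $\psi\in C_c^\infty(\operatorname{int}D)$. For $m$ at position $y$, put

$$\mu(m)=\psi(y)^2,\qquad \lambda(m)=\big(\psi(y)-t^{-1}\partial_{\bar f-\bar g}\psi(y)\big)^2.$$

Then, uniformly over menu systems,

$$\sum_m\lambda(m)\Big(\frac{P(m)}B-1\Big)+\sum_m\mu(m)\Big(\frac{V(m)}{V^*(m)}-1\Big)\ge\Big(\frac\kappa M-\frac{\mathcal R(\psi)}{t^2}-o(\delta)\Big)\sum_m\mu(m). \tag{11}$$

*Proof:* First consider the menus $\rho^*(n/M)$. Since $\sum\lambda/\sum\mu\to1$, Lemma 5 with $\xi=0$ shows that the left side of (11) equals $(\kappa/M+o(1/M))\sum\mu$. It remains to bound how much any other system can gain.

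Up to a constant, the left side is $\sum_nF_n(\rho(n))$, where

$$F_n(\rho)=\sum_k\Big(\frac{a_k}{\rho_k}+b_kr_k(\rho)\Big),\quad a_k=\frac{(n_k+1)\mu(n+e_k)}{V^*(n+e_k)},\quad b_k=\frac{(n_k+1)\lambda(n+e_k)}M.$$

Put $q=n/M$. The gain at $n$ is at most $G_n=F_n(\rho^*(q))-\inf_{\mathcal C}F_n$.

Define nonnegative numbers $A_k,E_k,\tilde A_I,\tilde E_I$ by

$$a_k=\frac{q_kA_k^2}{S(q)^2},\quad b_k=q_kE_k^2,\quad \tilde A_I^2=\sum_kg_{Ik}(q)A_k^2,\quad \tilde E_I^2=\sum_kf_{Ik}(q)E_k^2.$$

By (10), $F_n(\rho^*(q))=\sum_Iw_I(q)(\tilde A_I^2+\tilde E_I^2)$.

Suppose that the $2K$ numbers $A_k,E_k$ are positive and that their ratios lie in a sufficiently small fixed neighborhood of 1. Then $(a,b)$ has the same blocks as $(p,p)$, and Lemma 1 gives

$$G_n=\sum_Iw_I(q)(\tilde E_I-\tilde A_I)^2. \tag{12}$$

Otherwise, the range of these $2K$ numbers is at least a fixed fraction of their maximum, and we use $G_n\le F_n(\rho^*(q))$. In both cases, $G_n$ is at most a constant times the squared range.

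Evaluate $\psi$ and its derivatives at the position of $n$. Since $1/M=o(1/t)$, Taylor's theorem gives

$$A_k=\Big|\psi+\frac{\partial_{e_k-p}\psi}t\Big|+o(1/t),\qquad E_k=\Big|\psi+\frac{\partial_{e_k-p}\psi-\partial_{\bar f-\bar g}\psi}t\Big|+o(1/t).$$

Thus $t^2G_n\le C|\nabla\psi|^2+o(1)$ everywhere. For fixed $\tau>0$ and large $M$, identity (12) applies wherever $|\psi|\ge\tau$. There $\tilde E_I-\tilde A_I=\pm\partial_{d_I}\psi/t+o(1/t)$.

Let $\chi_\tau:\mathbb R\to[0,1]$ be continuous, equal to 1 on $[-\tau,\tau]$, and zero outside $[-2\tau,2\tau]$. We have shown that

$$t^2G_n\le\sum_Iw_I(\partial_{d_I}\psi)^2+C|\nabla\psi|^2\chi_\tau(\psi)+o(1).$$

The positions of $m$ and of $n$ run over translates of the same lattice $t^{-1}(\mathbb Z^K\cap H)$, and $G_n$ vanishes outside a bounded set of positions. Riemann sums therefore give

$$\limsup\frac{t^2\sum_nG_n}{\sum_m\mu(m)}\le\mathcal R(\psi)+C\,\frac{\int|\nabla\psi|^2\chi_\tau(\psi)}{\int\psi^2}.$$

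The last term tends to zero with $\tau$, because $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$. ∎

The following lemma supplies a distortion that attains this saving.

*Lemma 7:* For every $\eta>0$ there are smooth functions $\varepsilon_I$ on $H$ such that $\sum_Iw_I\varepsilon_I=0$ and

$$\Phi_\varepsilon:=\sum_Iw_I\big(\varepsilon_I^2-\partial_{d_I}\varepsilon_I\big)\le-\Lambda+\eta\quad\text{on }D.$$

*Proof:* Subtracting $\sum_Jw_J\varepsilon_J$ from every $\varepsilon_I$ does not increase $\Phi_\varepsilon$. So only the inequality needs proof.

Suppose that it fails for every smooth $\varepsilon$. Since $\Phi_\varepsilon$ is convex in $\varepsilon$, the continuous functions on $D$ that dominate some $\Phi_\varepsilon$ form a convex set. This set misses the open convex set of functions with maximum below $-\Lambda+\eta$. By Hahn–Banach separation, there is a probability measure $\sigma$ on $D$ with $\int\Phi_\varepsilon\,d\sigma\ge-\Lambda+\eta$ for all $\varepsilon$.

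For $\zeta>0$, convolve $\sigma$ with a smooth probability density supported in the interior of $\zeta D$. The result is a smooth density $\nu$ supported in the interior of $(1+\zeta)D$. Since $\Phi$ commutes with translations, integration by parts gives

$$\int\sum_Iw_I\big(\varepsilon_I^2\nu+\varepsilon_I\partial_{d_I}\nu\big)\ge-\Lambda+\eta\quad\text{for all }\varepsilon.$$

For $\tau>0$, take $\varepsilon_I=-\partial_{d_I}\nu/(2(\nu+\tau))$ and $\psi=\sqrt{\nu+\tau}-\sqrt\tau$. The integrand is at most $-\sum_Iw_I(\partial_{d_I}\psi)^2$. Rescaling (7) yields

$$(1+\zeta)^{-2}\Lambda\int\psi^2\le\Lambda-\eta.$$

As $\tau\to0$, we have $\int\psi^2\to1$. Letting $\zeta\to0$ then gives a contradiction. ∎

## VI. Design Details

### A. Optimal Design When All Group Sizes Are Approximately Known

Let $\Omega_t$ be the set of histograms $m$ with $m-\hat m\in tD$.

***Theorem 1:*** *Fix the costs, a generic $p$, and the set $D$. Under (8),*

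$$\alpha(\Omega_t)=1+\frac\kappa M-\frac\Lambda{t^2}+o\Big(\frac1M+\frac1{t^2}\Big).$$

*Fully feasible mechanisms attain this expansion.*

*Proof:* We take $B=M$.

*1) Lower bound.* The weights in Lemma 6 are supported in $\Omega_t$. For an admissible menu system, the first sum in (11) is nonpositive. Hence its worst-case ratio is at least $1+\kappa/M-\mathcal R(\psi)/t^2-o(\delta)$. Apply Lemma 3, and choose $\psi$ with $\mathcal R(\psi)$ arbitrarily close to $\Lambda$.

*2) The mechanism on $\Omega_t$.* Fix $\eta>0$ and take $\varepsilon$ from Lemma 7. Put

$$s=\sum_Iw_I\big(\partial_{f_I-p}\varepsilon_I-\tfrac12\varepsilon_I^2\big).$$

Let $\mathcal N=\{m-e_k:m\in\Omega_t,\ 1\le k\le K\}$. For $n\in\mathcal N$ at position $y$, use the menu of Lemma 5 with

$$\xi_I(n)=\frac{\varepsilon_I(y)-\sum_Jw_J(n/M)\varepsilon_J(y)}t+\frac{s(y)}{t^2}-\frac{\kappa_P}M-\eta\delta.$$

These menus are constant on blocks. They converge uniformly to $\rho^*(p)$, which strictly decreases from block to block. So they lie in $\mathcal C$ for large $M$.

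Let $m\in\Omega_t$ have position $y$, and put $q=m/M$. Taylor expansion and $\sum_Jw_J\varepsilon_J\equiv0$ give

$$L_{Ik}=\frac{\varepsilon_I-\sum_Jw_J(q)\varepsilon_J}t+\frac{s-\partial_{e_k-p}\varepsilon_I}{t^2}+\frac{z_{Ik}-\kappa_P}M-\eta\delta+o(\delta),$$

with all functions evaluated at $y$.

Now expand the exponentials in (9). The term of order $1/t$ has weighted average exactly zero in both sums. Its square contributes $\sum_Iw_I\varepsilon_I^2/(2t^2)+o(\delta)$ to each. The choice of $s$ therefore gives

$$\frac{P(m)}B=1-\eta\delta+o(\delta),$$

$$\frac{V(m)}{V^*(m)}=1+\frac\kappa M+\frac1{t^2}\sum_Iw_I\big(\varepsilon_I^2-\partial_{f_I-g_I}\varepsilon_I\big)+\eta\delta+o(\delta).$$

The last sum equals $\Phi_\varepsilon(y)$, again because $\sum_Iw_I\varepsilon_I\equiv0$. For large $M$, BF thus holds on $\Omega_t$, and the ratio is at most $1+\kappa/M-\Lambda/t^2+3\eta\delta$.

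*3) Budget feasibility elsewhere.* Put $\rho_0=\rho_K^*(p)/2$. For $n\notin\mathcal N$, use the constant menu $\rho_0\mathbf 1$. For $n\in\mathcal N$ with $n+e_K\notin\Omega_t$, lower the last entry to $\rho_0$. On $\Omega_t$, this leaves the noise unchanged and cannot raise payments.

Let $r_k^*=r_k(\rho^*(p))$. Then $r_k^*\ge r_K^*=2c_K\rho_0$ and $\sum_kp_kr_k^*=1$. Consider $m\notin\Omega_t$.

If no $m-e_k$ lies in $\mathcal N$, then $P(m)=Mr_K^*/2\le B$. Otherwise $m/M=p+o(1)$. Each worker of group $K$ receives $r_K^*/2$, and each worker of another group $k$ receives at most $r_k^*+o(1)$. Hence $P(m)/B\le1-p_Kr_K^*/2+o(1)<1$.

Letting $\eta$ tend to zero sufficiently slowly completes the proof. ∎

***Corollary 1:*** *Fix the costs, a generic $p$, the set $D$, and $\eta\in(0,1)$. Let $\hat m/M\to p$, and put $t_M=\sqrt{\Lambda M/\kappa}$. For all large $M$:*

- *If $0\le t\le(1-\eta)t_M$, a fully feasible mechanism has noise strictly below $V^*(m)$ at every $m\in\Omega_t$.*
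- *If $t\ge(1+\eta)t_M$, then $\alpha(\Omega_t)>1$.*

*Proof:* Apply Theorem 1 at $t=(1\pm\eta)t_M$, and note that $\Omega_t$ grows with $t$. ∎

### B. Design When Only One Group Size Is Approximately Known

Now let $\Omega_t^1=\{m:|m_1-\hat m_1|\le t\}$, where $\hat m_1$ is an integer. No genericity is assumed, and the other groups may be small or empty.

***Theorem 2:*** *Let $M\ge K$ and $0<\gamma<1/2$. Let $t\ge0$ be an integer with $\gamma M\le\hat m_1-t$ and $\hat m_1+t\le(1-\gamma)M$. Put*

$$w_0=\frac\gamma3\sqrt{\frac{c_1}{c_K}},\qquad u_0=\frac{\gamma^{3/2}\Delta c_2}{3c_K}.$$

*There is an explicit fully feasible mechanism such that, for all $m\in\Omega_t^1$,*

$$\frac{V(m)}{V^*(m)}\le1-\frac{w_0u_0^2}{32(t+1)^2}+C\min\Big\{\frac1{\sqrt M},\frac1{\min_km_k}\Big\},$$

*where $C$ depends only on the costs. In particular, $\alpha(\Omega_t^1)<1$ when $t+1\le C_0M^{1/4}$, for some $C_0>0$ depending only on $\gamma$ and the costs.*

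*Proof:* We take $B=1$, and write $S_2=S(m+2\cdot\mathbf 1)$.

*1) Base menus.* Define

$$\rho^0(n)=\frac{x(n+\mathbf 1)}{S(n+2\cdot\mathbf 1)}.$$

Fix $m$ and put $b=m+\mathbf 1$. If $m_k\ge1$, then $(m_k/b_k)b\le b-e_k\le b$ coordinatewise. By (2), the entries of $x(b-e_k)$ and $x(b)$ agree within a factor $b_k/m_k$. Also, $S(b)\le S(m-e_k+2\cdot\mathbf 1)\le S_2$. Lemma 1 now bounds the base payment and noise:

$$P^0(m)\le\frac{\sum_kb_kr_k(x(b))}{S(b)}=1,\qquad V^0(m)\le S_2\sum_k\frac{b_k}{x_k(b)}\le S_2^2. \tag{13}$$

*2) The mechanism.* Put

$$\theta=\frac{w_0u_0}{8(t+1)^2},\qquad \epsilon(j)=\theta\max\{-t-1,\min\{j-\hat m_1,t\}\}.$$

Thus $|\epsilon(j)|\le w_0u_0/8$. For $k\ge2$, set $\rho_k(n)=(1+\epsilon(n_1))\rho_k^0(n)$.

The entry $\rho_1(n)$ affects payments only at the histogram $n+e_1$. Choose it so that $P(n+e_1)=1$. Then BF holds whenever $m_1\ge1$. It also holds when $m_1=0$, by (13) and $\epsilon(0)\le0$.

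*3) Monotonicity.* Let $m_1\ge1$. Put $n=m-e_1$, $S_1=S(n+2\cdot\mathbf 1)$, and $\epsilon=\epsilon(m_1)$. Under the base menus, the total privacy cost and total rent of group 1 are

$$w=m_1c_1\rho_1^0(n)=\frac{m_1\sqrt{c_1}}{S_1},\qquad U=m_1\sum_{j\ge2}\Delta c_j\rho_j^0(n).$$

By (13), the other groups receive at most $1-w-U$ under the base menus. Hence $Y=m_1c_1\rho_1(n)$ satisfies

$$Y\ge w-\epsilon(1-w)+\big(\epsilon-\epsilon(m_1-1)\big)U. \tag{14}$$

If $m_1\le\hat m_1$, then $Y\ge w$. So $\rho_1(n)\ge\rho_1^0(n)\ge\rho_2(n)$.

If $m_1\ge\gamma M$, then $S_1\le3\sqrt{c_K}M$ gives $w\ge w_0$. Since $\rho_1^0/\rho_2^0\ge\sqrt{c_2/c_1}$ and $u_0\le1-c_1/c_2$,

$$\frac{\rho_1(n)}{\rho_2(n)}\ge\sqrt{\frac{c_2}{c_1}}\cdot\frac{1-u_0/8}{1+u_0/8}\ge1.$$

These cases cover every $n$. Thus all menus lie in $\mathcal C$.

*4) Noise.* Let $m\in\Omega_t^1$. Groups $2,\dots,K$ hold at least a fraction $\gamma$ of the mass of $n+\mathbf 1$. By (2), this vector has $\phi_2\le c_K/\gamma$. Therefore $U\ge u_0$.

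With $v=w-\epsilon(1-w)$, inequality (14) gives $Y\ge v+\theta u_0$. Both $|\epsilon|$ and $\theta u_0$ are at most $w/4$, and $|\epsilon|\le\theta t$. Consequently,

$$\frac{w^2}v+\frac{1-w}{1+\epsilon}=1+\frac{\epsilon^2(1-w)}{v(1+\epsilon)}\le1+\frac{2\theta^2t^2}{w_0}\le1+\frac{\theta u_0}4,$$

$$\frac{w^2}v-\frac{w^2}Y\ge\frac{w^2\theta u_0}{v(v+\theta u_0)}\ge\frac{\theta u_0}2.$$

Group 1 contributes noise $w^2S_1^2/Y$. Its base noise was $wS_1^2$, so by (13) the other groups now contribute at most $(S_2^2-wS_1^2)/(1+\epsilon)$. Using $S(m)\le S_1\le S_2$, we obtain

$$V(m)\le\Big(1-\frac{\theta u_0}4\Big)S_1^2+2(S_2^2-S_1^2)\le\Big(1-\frac{\theta u_0}4\Big)S(m)^2+2\big(S_2^2-S(m)^2\big).$$

Lemma 2 completes the proof. ∎

For $K=2$, one count determines the histogram, and Corollary 1 applies. For larger $K$, the exponent $1/4$ cannot be improved.

***Theorem 3:*** *Let $K\ge3$ and $\hat m_1/M\to p_1\in(0,1)$. There is a constant $C_1$, depending only on $p_1$ and the costs, such that $\alpha(\Omega_t^1)>1$ for all large $M$ and all $t\ge C_1M^{1/4}$.*

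*Proof:* It suffices to take $B=M$ and $t=C_1M^{1/4}$ with $C_1\ge1$. Suppose that an admissible menu system has ratio at most $1+1/M$. Below, $C$ and $C'$ denote positive constants that do not depend on $C_1$.

We apply Lemma 6 to the two-group market with costs $c_1,c_2$ and proportions $(p_1,1-p_1)$, which are generic. Take $D=\{(y,-y):|y|\le1\}$ and a fixed $\psi$. By scaling, the lemma holds for any budget.

For either $M-1$ or $M$ workers, the weights are the same functions $\mu_j,\lambda_j$ of $j=m_1$. Normalize them so that $\sum_j\mu_j=1$. Then $\sum_j|\lambda_j-\mu_j|\to0$, and the right side of (11) is at least $-C/t^2$ for large $M$. By (3), appending empty higher-cost groups does not change $V^*$.

Put $n^j=(j,M-1-j,0,\dots,0)$, and first consider the histograms $n^j+e_3$. Keep only the first two entries of the menus offered to the $M-1$ workers in groups 1 and 2. This gives a two-group system with payment at most $B$. By (11),

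$$\sum_j\mu_j\frac{V(n^j+e_3)-1/\rho_3(n^j)}{V^*(n^j)}\ge1-\frac C{t^2}.$$

Lemma 2 and the assumed ratio give $V(n^j+e_3)\le(1+CM^{-1/2})V^*(n^j)$. Also, $V^*(n^j)\le c_KM$. Therefore

$$\sum_j\frac{\mu_j}{\rho_3(n^j)}\le C\sqrt M.$$

By Markov's inequality, $\rho_3(n^j)\ge1/(2C\sqrt M)$ on a set of indices with $\mu$-mass at least $1/2$. For large $M$, this set has $\lambda$-mass at least $1/3$.

Next consider the histograms $n^j+e_2$, and again keep only the first two menu entries. The noise is unchanged. By (1), the payment falls to at most $B-(M-j)\Delta c_3\rho_3(n^j)$. A second application of (11) gives

$$-\frac C{C_1^2\sqrt M}\le\frac1M-\frac{C'}{\sqrt M}.$$

This is false for a sufficiently large $C_1$ and all large $M$. By Lemma 3, $\alpha(\Omega_t^1)\ge1+1/M$. ∎

## VII. Performance Evaluation

This section evaluates the noise objective analytically. We report no training experiments.

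### A. Closed Form for Two Groups

Let $K=2$ and $|m_1-\hat m_1|\le t$, and put $\beta=p_1\Delta c_2/Q_2(p)$. The first Dirichlet eigenvalue of $[-1,1]$ is $\pi^2/4$, so (6) and (7) become

$$\Lambda=\frac{\pi^2}4w_1w_2\beta^2,\qquad \kappa=\frac{w_1w_2\beta^2}{2p_1p_2}+w_2\beta\Big(\frac{w_1+w_2\beta}{p_1}-\frac{w_2(1-\beta)}{p_2}\Big).$$

Take equal proportions and $c_2/c_1=5$, which is the ratio of the endpoints of the cost range used in [1]. Then $w=(1/4,3/4)$ and $\beta=4/9$. Hence

$$\alpha(\Omega_t)=1+\frac5{27M}-\frac{\pi^2}{108t^2}+o(\delta),\qquad t_M=\pi\sqrt{M/20}\approx0.70\sqrt M.$$

### B. A Finite Market

Let $c=(1,5)$, $B=M=100$, and $m_1\in\{49,50,51\}$. Set $\rho_2(n)=0,\ 0.145,\ 0.163,\ 0.19$ for $n_1=48,49,50,51$, respectively. At each of the three histograms, give group 1 the remaining budget. Complete the unused menu entries monotonically.

| $m_1$ | $\rho_1(m-e_1)$ | $V(m)$ | $V^*(m)$ |
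|---|---|---|---|
| 49 | 1.286 | 389.8 | 402.6 |
| 50 | 0.605 | 389.4 | 400.0 |
| 51 | 0.396 | 386.7 | 397.3 |

This mechanism is admissible for the three populations. On each of them, its noise is at least 2.6% below that of the Pain-FL menu designed for that population.

## VIII. Conclusion

Exact group sizes are not needed to reach the noise level of the Pain-FL contracts, and approximate sizes can suffice to go below it. For fixed costs, generic positive proportions, and count errors $1\ll t\ll M$, we determined the optimal dominant-strategy ratio to second order. This gives the sharp threshold $\sqrt{\Lambda M/\kappa}$. When only the lowest-cost group is counted and its share stays away from 0 and 1, the threshold has order $M^{1/4}$ for $K\ge3$. The exact constants for non-generic proportions and for the one-count model remain open.
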